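# Approximate maximum weight branchings with quadratically smaller loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the edges entering each vertex of a simple directed graph are listed in order of weight, but the weights, which are nonnegative, are costly to evaluate. Bagchi, Bhargava and Suel showed that the $k$ heaviest edges entering each vertex yield $c\le k$ edge-disjoint branchings within a factor $1-1/(k-c+2)$ of the maximum weight. We show that $O(k)$ adaptively chosen evaluations per vertex yield a factor $1-1/(k^2+1)$ for every $c\le k$, and that a loss of order $1/k^2$ is unavoidable. As a first step we find the exact factor for the $k$ heaviest edges: it is $k/(k+1)$ for every $c\le k$. For $c\le k$ edge-disjoint forests in a simple undirected graph the corresponding factor is $k/(k+c)$, which corrects a published corollary.

## 1. Introduction

A *branching* in a directed graph $G=(V,E)$ is an acyclic set of edges, no two of which enter the same vertex. A *$c$-EDB* is a union of $c$ edge-disjoint branchings. Throughout, weights are nonnegative and graphs have no loops or parallel edges, although both $(u,v)$ and $(v,u)$ may be present.

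Let $G_k$ consist of the $k$ heaviest edges entering each vertex, and let $\mathrm{opt}$ denote the maximum weight of a $c$-EDB. Bagchi, Bhargava and Suel [4] proved that for $c\le k$,

$$\frac{\mathrm{opt}(G_k)}{\mathrm{opt}(G)}\ge 1-\frac1{k-c+2},$$

and that this is tight for $c=1$. So $k$ exact weights per vertex are enough for a good approximation. We know of no later improvement of this theorem, and we strengthen it in two ways.

First, the factor for $G_k$ is exactly $k/(k+1)$ for all $c\le k$. The earlier guarantee falls to $1/2$ as $c$ rises to $k$, but the true one does not depend on $c$.

Second, the heaviest edges are not the best ones to evaluate. Given the order of the $O(k^2)$ heaviest edges entering each vertex, and $c\le k$, we evaluate $O(k)$ weights per vertex and find a $c$-EDB $X$ with

$$\frac{w(X)}{\mathrm{opt}(G)}\ge 1-\frac1{k^2+1}.$$

This improves the order of the loss even for a single branching, and a lower bound shows that the new order is optimal. The constant in $O(k)$ is absolute, but it is large and we have not tried to reduce it.

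### 1.1. An application to data compression

The question in [4] came from compressing a collection of files [11]. Each file is a vertex, and the weight of $(u,v)$ is the space saved by encoding $v$ relative to $u$. A set of such encodings can be decoded when it forms a branching. Finding one weight takes a run of the compressor, whereas similarity search cheaply suggests which references are best for a file. Like [4], we idealize these suggestions as exact. We use the order of the best references, while [4] needs only the set of the best $k$.

Amanatidis, Birmpas, Filos-Ratsikas and Voudouris [1,2] studied the model of free rankings and costly value queries for voting, matching and related graph problems. They approximate a sorted list of values by a step function found by binary search, and we use that idea too. For one-sided matching, even a constant factor needs $\Theta(\log n)$ queries per agent [3]. Maehara and Yamaguchi [9] alternate queries with optimization under optimistic weights in stochastic packing problems. Our algorithm alternates in the same way, and halves its error in each round as scaling algorithms do [8].

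How many runs of the compressor are needed to obtain a $1-\varepsilon$ fraction of the best savings? The bound in [4] gives about $1/\varepsilon$ per file. We show that the answer in this model is $\Theta(1/\sqrt\varepsilon)$.

## 2. Maximum weight branchings

Let $G=(V,E)$ have $n$ vertices and weights $w:E\to\mathbb R_{\ge0}$. For a function $f$ on edges we write $f(X)=\sum_{e\in X}f(e)$, and we put $a^+=\max(a,0)$. An edge *enters* a vertex set $S$ if its head is in $S$ and its tail is not. The edges of $X$ with both ends in $S$ form the set $X[S]$.

Each vertex has a *ranking* of its incoming edges. Weights are always *consistent*, meaning that they do not increase along any ranking. The *$k$-heavy subgraph* $G_k=(V,E_k)$ keeps the first $k$ edges of each ranking, or all of them if there are fewer. An algorithm knows the graph and the rankings, and learns a weight by *evaluating* the edge. We count only evaluations.

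**Theorem 2.1.** *For every integer $k\ge1$ there is a deterministic algorithm that, given the rankings, evaluates $O(k)$ edges entering each vertex and returns a branching with at least $1-1/(k^2+1)$ times the maximum weight.*

This is the case $c=1$ of Theorem 2.5, which is proved in Section 2.3.

### 2.1. Tightness of approximation

We begin by showing that the order $1/k^2$ cannot be improved.

**Proposition 2.2.** *Let $1\le c\le k$. For every algorithm, possibly randomized, that evaluates at most $kn$ edges, there are arbitrarily large inputs on which its $c$-EDB has expected weight at most $(1-1/(2500k^2))\,\mathrm{opt}(G)$.*

**Proof.** Choose a multiple $m$ of $c$ with $24k\le m<25k$, and take vertices $x_1,\dots,x_m,u_1,\dots,u_m$. Join every two $x$'s in both directions with base weight $m+1$. Join $x_i$ and $u_j$ in both directions with base weight $j$. Each $x_i$ ranks the other $x$'s first and then $u_m,\dots,u_1$. The other rankings are fixed arbitrarily.

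Split the $x$'s into $c$ equal classes. The $N=m^2/c$ edges from the $u$'s to one class form a *group*. Independently in each group, choose a uniformly random *special* edge and add 1 to its weight. The weights remain consistent.

By Kruskal's algorithm, a forest has base weight at most $T=(m-1)(m+1)+m(m+1)/2$. So a $c$-EDB weighs at most $cT$ plus its number of special edges. A special edge $(u_j,x_i)$, together with all edges leaving $x_i$ other than $(x_i,u_j)$, is a branching of weight $T+1$. These $c$ branchings are disjoint. Hence $b$ independent copies of the construction have optimum $bc(T+1)$.

Fix the random bits of the algorithm, and let it finish by evaluating the group edges in its output. It makes at most $Q=3kmb$ evaluations in all. If a group has had fewer than $N/2$ evaluations, the next one discovers its special edge with conditional probability at most $2/N$. At most $2Q/N$ groups ever have $N/2$ or more evaluations. The expected number of special edges found is therefore at most $4Q/N\le bc/2$.

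The expected relative loss is thus at least $1/(2(T+1))\ge1/(4m^2)\ge 1/(2500k^2)$. By averaging, some fixed choice of special edges causes this loss. ∎

Next, no subgraph of in-degree $k$ that is chosen from the rankings alone guarantees more than $k/(k+1)$. This applies in particular to $G_k$.

**Proposition 2.3.** *Let $1\le c\le k$. There is a graph $G$ with rankings such that every subgraph $H$ with in-degrees at most $k$ has $\mathrm{opt}(H)/\mathrm{opt}(G)\le k/(k+1)$ for some consistent weights.*

**Proof.** Take the complete directed graph on $\{v,a_1,\dots,a_c\}$. Add vertices $u_1,\dots,u_k$ and all edges $(a_i,u_j)$ and $(u_j,v)$. Let $v$ rank the edges $(a_i,v)$ first. If $H$ omits one of these $c$ edges, give them weight 1 and all others weight 0. The ratio is then at most $(c-1)/c$.

Otherwise let $S$ consist of $v$ and its in-neighbors in $H$. Then $|S|\le k+1$, and at least $c$ of the $u$'s, say $u_1,\dots,u_c$, lie outside $S$. Give weight 1 to the edges with head in $S$, and 0 to the rest. All positive edges of $H$ lie inside $S$, so $\mathrm{opt}(H)\le c(|S|-1)$.

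For each $i\le c$, the edges $(u_i,v)$, $(v,a_i)$ and $(a_i,x)$ for $x\in S\setminus\{v,a_i\}$ form a branching of weight $|S|$ in $G$. These branchings are disjoint, so the ratio is at most $1-1/|S|\le k/(k+1)$. ∎

### 2.2. Maximum weight c-edge disjoint branchings

The theory of disjoint branchings goes back to Edmonds [6]. When all weights are known, fast exact algorithms are available; see Zhou [13]. Our two main results are as follows.

**Theorem 2.4.** *If $1\le c\le k$, the maximum weight of a $c$-EDB in $G_k$ is at least $k/(k+1)$ times that in $G$.*

**Theorem 2.5.** *If $1\le c\le k$, there is a deterministic algorithm that, given the first $16k^2$ edges of each ranking, evaluates $O(k)$ edges entering each vertex and returns a $c$-EDB with at least $1-1/(k^2+1)$ times the maximum weight. The implied constant is absolute.*

We use two classical facts (see [12, Chapters 51 and 53]). A set $X$ is a $c$-EDB if and only if its in-degrees are at most $c$ and $|X[S]|\le c(|S|-1)$ for every nonempty $S$ [7]. By matroid intersection [5], the convex hull of the $c$-EDBs is described by these inequalities and $0\le x\le1$. A known consequence of the first fact is that $G_k$ is a union of $k+1$ branchings, which already gives the single case $c=k$ of Theorem 2.4.

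By linear programming duality there are numbers $y_v\ge0$, and $z_S\ge0$ for $|S|\ge2$, such that with $\pi(u,v)=y_v+\sum_{S\ni u,v}z_S$,

$$\mathrm{opt}(G)=c\sum_v y_v+c\sum_S(|S|-1)z_S+\sum_{e}(w(e)-\pi(e))^+. \tag{1}$$

We may assume that $\mathcal L=\{S:z_S>0\}$ is laminar. To see this, take an optimal dual solution maximizing $\sum_S(|S|-1)^2z_S$. If $S,T\in\mathcal L$ meet and are not nested, move a small amount from $S,T$ to $S\cap T,S\cup T$, discarding a singleton. This preserves the second sum in (1), lowers no $\pi(e)$, and increases the maximized quantity, a contradiction.

We call such a pair $(y,z)$ a *certificate*, and write $Z(S)=\sum_{T\supseteq S}z_T$. For a $c$-EDB $X$ put $\sigma_X(S)=c(|S|-1)-|X[S]|\ge0$. Subtracting $w(X)=\pi(X)+(w-\pi)(X)$ from (1) and dropping the nonnegative terms in $y$ gives

$$\mathrm{opt}(G)-w(X)\ge\sum_S z_S\sigma_X(S)+\sum_{e\in X}(\pi(e)-w(e))^++\sum_{e\notin X}(w(e)-\pi(e))^+. \tag{2}$$

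**Proof of Theorem 2.4.** Let $(y,z)$ be a certificate for $G_k$, let $B$ be a $c$-EDB in $G$, and put $\alpha=k/(k+1)$. For $t\ge0$ let

$$F_t=\{(u,v)\in E: w(u,v)-y_v>t\}.$$

Let $\mathcal P_t$ be the partition of $V$ into the maximal sets $S\in\mathcal L$ with $Z(S)>t$ and the remaining singletons. Consider a part $S$ with $s$ vertices. Let $q$ count the edges of $F_t\cap E_k$ entering $S$, and let $b$ count the edges of $B\cap F_t$ with head in $S$. We claim that

$$\alpha b\le c(s-1)+q. \tag{3}$$

*Case 1: every edge of $F_t$ with head in $S$ is in $E_k$.* Then $b\le|B[S]|+q\le c(s-1)+q$.

*Case 2: some $v\in S$ is the head of an edge of $F_t\setminus E_k$.* Then the first $k$ edges at $v$ all lie in $F_t$. Their tails are distinct, so $s-1+q\ge k$. Using $c\le k$ and $b\le cs$, we get

$$c(s-1)+q\ \ge\ \alpha c(s-1)+\frac{c}{k+1}(s-1+q)\ \ge\ \alpha cs\ \ge\ \alpha b.$$

Now sum (3) over the parts and integrate over $t\ge0$. The left side becomes $\alpha\sum_{(u,v)\in B}(w(u,v)-y_v)^+$. On the right, a set $S\in\mathcal L$ is a part exactly when $Z(S)-z_S\le t<Z(S)$. An edge $e=(u,v)\in E_k$ is counted exactly when $\pi(e)-y_v\le t<w(e)-y_v$. So by (1),

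$$\alpha\Big(w(B)-c\sum_vy_v\Big)\le\mathrm{opt}(G_k)-c\sum_vy_v.$$

Since $y\ge0$, this gives $\alpha w(B)\le\mathrm{opt}(G_k)$. ∎

### 2.3. Choosing the edges to evaluate

We now prove Theorem 2.5. The algorithm keeps upper estimates of all weights, and a certificate for the estimates tells it where more precision is needed.

Let $m$ be the power of two with $2k\le m<4k$. We work in $G_{m^2}$ until the last step of the proof. For the analysis, fix a maximum weight $c$-EDB $B$ of this graph, and put $W=w(B)$ and $\gamma(X)=W-w(X)$.

The algorithm first evaluates all edges of $G_m$. At any time, the *estimate* $\hat w(e)$ is the weight of the last evaluated edge at or before $e$ in its ranking. Put $\mathrm{err}=\hat w-w\ge0$, and let $\hat W$ be the maximum estimated weight of a $c$-EDB. The estimates are consistent and agree with $w$ on $G_m$, so Theorem 2.4 gives

$$\hat W\le(1+1/m)W\le2W. \tag{4}$$

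Writing $\oplus$ for symmetric difference, call the estimates *$\delta$-accurate* if every $c$-EDB $X$ satisfies

$$\mathrm{err}(X\oplus B)\le\gamma(X)+\delta W.$$

By (4), $\mathrm{err}(X)\le\gamma(X)+W/m$ for every $X$, including $B$. So the initial estimates are $(2/m)$-accurate.

**A round with parameter $\delta$.** Compute a certificate $(y,z)$ for $\hat w$. For $S\in\mathcal L$ put

$$d_S=\min\{z_S,\ \delta Z(S)+\delta(|S|-1)z_S\}.$$

For a vertex $v$, let $S_1\subset\dots\subset S_p$ be the members of $\mathcal L$ containing it, where $p\ge0$. For $0\le q\le p$ put

$$h_q=y_v+\sum_{l>q}z_{S_l},\qquad D_q=\sum_{l\le q}d_{S_l}.$$

Define the *tolerance* at $v$ by

$$\varphi_v(t)=\delta h_0+\min_{0\le q\le p}\big(|t-h_q|+D_q\big).$$

The round evaluates edges until the new errors satisfy

$$\mathrm{err}'(e)\le\varphi_v(w(e))/50\quad\text{for every edge } e=(u,v). \tag{5}$$

The next lemma shows that a round makes progress. The one after it shows how to achieve (5) cheaply.

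**Lemma 2.6.** *If the estimates are $\delta$-accurate before the round, then $\mathrm{err}'(X\oplus B)\le(\gamma(X)+\delta W)/2$ for every $c$-EDB $X$.*

**Proof.** Let $\hat B$ be optimal for $\hat w$, and put $g(X)=\hat W-\hat w(X)$. Then

$$g(X)=\gamma(X)-\gamma(\hat B)+\mathrm{err}(\hat B)-\mathrm{err}(X).$$

The last difference is at most $\mathrm{err}(\hat B\oplus B)+\mathrm{err}(X\oplus B)$. Accuracy therefore gives

$$g(X)\le2\gamma(X)+2\delta W. \tag{6}$$

The members of $\mathcal L$ entered by $e=(u,v)$ are $S_1,\dots,S_q$ for some $q$, and then $\pi(e)=h_q$. With $A(e)=\delta h_0+D_q$ we have

$$\varphi_v(w(e))\le A(e)+|\hat w(e)-\pi(e)|+\mathrm{err}(e). \tag{7}$$

We sum this over $X\oplus B$. Each edge of $X\oplus B$ is inside one of $X,B$ and outside the other. So by (2), applied to $\hat w$, the middle terms total at most $g(X)+g(B)$.

Next we bound $A(X)$. By (1) and (4), the terms $\delta h_0$ contribute at most

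$$\delta c\Big(\sum_vy_v+\sum_S|S|z_S\Big)\le2\delta\hat W\le4\delta W.$$

At most $c|S|-|X[S]|=c+\sigma_X(S)$ edges of $X$ enter $S$. By $d_S\le z_S$ and (2), the terms $D_q$ therefore contribute at most $c\sum_Sd_S+g(X)$. A set $T$ contains at most $|T|-1$ members of the laminar family $\mathcal L$, so $\sum_{S\in\mathcal L}Z(S)\le\sum_T(|T|-1)z_T$. Hence $c\sum_Sd_S\le2\delta\hat W\le4\delta W$.

Thus $A(X)\le g(X)+8\delta W$, and likewise for $B$. By accuracy and (6), the sum of (7) over $X\oplus B$ is at most

$$2g(X)+2g(B)+16\delta W+\gamma(X)+\delta W\le5\gamma(X)+25\delta W.$$

The lemma now follows from (5). ∎

**Lemma 2.7.** *For $1/m^2\le\delta\le1$, a round can be carried out with $O(\delta^{-1/2}+\sqrt m\log^2m)$ evaluations at each vertex.*

**Proof.** Fix $v$ and let $a_1\ge\dots\ge a_N$ be its incoming weights, where $N\le m^2$. If $N\le m$ there is nothing to do. Otherwise, for each $j=m,2m,4m,\dots$ below $N$, we treat the *block* of positions $j,\dots,\min(2j,N)$ in three steps.

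*Step 1: locating the weights of the block.* Put $S_0=\{v\}$. Applying (2) to a $c$-EDB that is optimal for $\hat w$ shows that it contains every edge with $\hat w(e)>\pi(e)$. So at most $c$ edges entering $v$ have $w(e)>\pi(e)$. An edge into $v$ from outside $S_l$ has $\pi(e)\le h_l$. Hence at most $c+|S_l|-1$ edges entering $v$ are heavier than $h_l$.

Let $r$ be the last index with $|S_r|\le j/2$. Since $c\le j/2$, we have $a_j\le h_r$, so all weights of the block lie in $[0,h_r]$. Since $j$ is even, $|S_l|-1\ge j/2$ for $l>r$.

If $h_0=0$, the case $j=m$ gives $a_m=0$, and the estimates at $v$ are already exact. So assume $h_0>0$. Define the *measure* of an interval to be the integral of $1/\varphi_v$ over it.

*Step 2: bounding the measure.* Put $\eta=\delta j/2$ and $\omega=\eta^2/\delta$. We show that the measure $\Psi$ of $[0,h_r]$ satisfies

$$\Psi=O\big(\log m+\eta^{-1}\log(2+\omega)\big). \tag{8}$$

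On $[0,h_p]$ we have $\varphi_v(t)\ge\delta h_0+h_p-t$, so this interval has measure at most $\ln(1+1/\delta)=O(\log m)$.

The rest consists of the *bands* $[h_l,h_{l-1}]$ for $r<l\le p$. Band $l$ has width $z_{S_l}$. Put $\Phi_l=\delta h_0+D_{l-1}$ for $1\le l\le p+1$, and call $\Phi_l$ the *floor* of band $l$. Because $d_S\le z_S$ for all $S$, on band $l$ we have

$$\varphi_v(t)\ge\Phi_l+\min(t-h_l,\ h_{l-1}-t).$$

So a band of width $x$ and floor $\Phi$ has measure at most

$$2\ln\big(1+x/(2\Phi)\big). \tag{9}$$

If $d_{S_l}=z_{S_l}$, then (9) is at most $2\ln(\Phi_{l+1}/\Phi_l)$. The floors are nondecreasing and $\Phi_{p+1}/\Phi_1\le1+1/\delta$, so these bands contribute $O(\log m)$.

Call the other bands *wide*, and suppose there is at least one. A wide band has

$$z_{S_l}>d_{S_l}\ge\delta Z(S_l)+\eta z_{S_l},$$

and in particular $\eta<1$. Let $x_1,x_2,\dots$ be the widths of the wide bands in order of increasing $l$, and put $P_i=x_1+\dots+x_{i-1}$. Measures do not depend on the unit of weight, so we may assume $\sum_ix_i=1$. Then $h_0\ge1$, and the set belonging to the $i$th wide band has $Z\ge1-P_i$. The floor of that band is therefore at least

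$$\delta+\delta\sum_{i'<i}(1-P_{i'})+\eta P_i.$$

When $P_i\le1/2$, this is at least $\delta i/2+\eta P_i$. Put $i_0=\lceil1/\eta\rceil\le2/\eta$. There are three kinds of wide band.

- **$P_i>1/2$.** The floor is at least $\eta/2$, so (9) is at most $2x_i/\eta$. The total is at most $2/\eta$.

- **$P_i\le1/2$ and $i\le i_0$.** Since $1/\delta\le\omega i_0^2$, the argument of the logarithm in (9) is at most
$$1+\frac{x_i}{\delta i}\le(1+i_0x_i)(1+\omega)\frac{i_0}{i}.$$
We have $\sum_i\ln(1+i_0x_i)\le i_0$ and $\sum_{i\le i_0}\ln(i_0/i)\le i_0$. The total is at most $2i_0(2+\ln(1+\omega))$.

- **$P_i\le1/2$ and $i>i_0$.** The floor is at least $Q_i=\delta/(2\eta)+\eta P_i$. By concavity of the logarithm and $\eta<1$, (9) is at most
$$\frac2\eta\ln\Big(1+\frac{\eta x_i}{Q_i}\Big)=\frac2\eta\ln\frac{Q_{i+1}}{Q_i}.$$
By telescoping, the total is at most $(2/\eta)\ln(1+2\omega)$.

This proves (8).

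*Step 3: bisection.* Evaluate both ends of the block. Given a range of positions $i<i'$ with evaluated ends, stop if $i'=i+1$ or if $[a_{i'},a_i]$ has measure at most $1/51$. Otherwise evaluate a middle position and recurse on the two halves.

For an edge $e$ left unevaluated, the interval $[w(e),w(e)+\mathrm{err}'(e)]$ has measure at most $1/51$. Since $\varphi_v$ is 1-Lipschitz,

$$\frac{\mathrm{err}'(e)}{\varphi_v(w(e))+\mathrm{err}'(e)}\le\frac1{51},$$

which is (5).

Ranges at the same depth $\ell$ have weight intervals with disjoint interiors. So at most $\min(2^\ell,51\Psi)\le2^{\ell/4}(51\Psi)^{3/4}$ of them are split. Splits occur only for $\ell<\log_2j$, so the block costs $2+O(j^{1/4}\Psi^{3/4})$ evaluations.

Put $\xi=j\sqrt\delta\ge1$, so that $\eta=\xi\sqrt\delta/2$ and $\omega=\xi^2/4$. By (8), $\Psi=O(\log m+\delta^{-1/2}\xi^{-2/3})$. As $j=\xi\delta^{-1/2}\le m^2$, the cost of the block is

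$$O\big(\sqrt m\log m+\delta^{-1/2}\xi^{-1/4}\big).$$

There are at most $\log_2m$ blocks, and $\xi$ doubles from each to the next. Summing proves the lemma. ∎

**Proof of Theorem 2.5.** Run rounds with $\delta=2/m,\,1/m,\,\dots,\,1/m^2$, halving $\delta$ each time. Return a $c$-EDB $X$ that is optimal for the final estimates. By Lemma 2.7, the number of evaluations at a vertex is

$$m+O\Big(\sum_\delta\delta^{-1/2}+\sqrt m\log^3m\Big)=O(m)=O(k).$$

By Lemma 2.6 and induction, the estimates are $\delta$-accurate at the start of the round with parameter $\delta$. The final estimate of $X$ is at least that of $B$. So Lemma 2.6, applied to the last round, gives

$$\gamma(X)\le\mathrm{err}'(X\oplus B)\le(\gamma(X)+W/m^2)/2.$$

Hence $w(X)\ge(1-1/m^2)W$. Finally, Theorem 2.4 gives $W\ge(1-1/m^2)\,\mathrm{opt}(G)$ for the original graph $G$. The relative loss is at most $2/m^2\le1/(2k^2)\le1/(k^2+1)$. ∎

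## 3. Maximum weight spanning forests

Now let $G$ be a simple undirected graph. Its subgraph $G_k=(V,E_k)$ keeps an edge if it is among the $k$ heaviest at either end. A *$c$-EDF* is a union of $c$ edge-disjoint forests. Corollary 3.2 of [4] states the factor $1-1/(k-c+2)$ for $c$-EDFs. The exact factor is as follows.

**Theorem 3.1.** *If $1\le c\le k$, the maximum weight of a $c$-EDF in $G_k$ is at least $k/(k+c)$ times that in $G$. This factor is best possible.*

The factor stated in [4] exceeds $k/(k+c)$ exactly when $(c-1)(k-c)>0$. That corollary is therefore false for $1<c<k$, and correct for $c=1$ and $c=k$.

**Proof.** For tightness, take a complete graph on $N\ge2c$ vertices with weights $1-\varepsilon$, and attach $k$ pendant edges of weight 1 to each vertex. Then $G_k$ consists of the pendant edges and has weight $kN$. The complete graph has $c$ edge-disjoint spanning trees, so $G$ has a $c$-EDF of weight $kN+c(N-1)(1-\varepsilon)$. Let $N\to\infty$ and $\varepsilon\to0$.

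For the guarantee we use the matroid union theorem [10]; see [12, Chapter 51]. The $c$-EDFs form a matroid. The rank $\rho(F)$ of an edge set is the minimum, over partitions $\mathcal P$ of $V$, of $\sum_{S\in\mathcal P}c(|S|-1)$ plus the number of edges of $F$ joining different parts.

By the greedy algorithm, the maximum weight is $\int_0^\infty\rho(\{e:w(e)>t\})\,dt$. Fix $t$ and put $F=\{e:w(e)>t\}$ and $H=F\cap E_k$. It suffices to show that $\rho(H)\ge\alpha\rho(F)$, where $\alpha=k/(k+c)$. Put $\beta=1-\alpha\le1/2$.

Take a partition attaining $\rho(H)$. Call a part *full* if it contains an end of an edge of $F\setminus H$. Such an end meets at least $k$ edges of $H$. So if $q(S)$ edges of $H$ leave a full part $S$, then $|S|-1+q(S)\ge k$.

Let $e_i$ count the edges of $H$ that join different parts and have exactly $i$ ends in full parts. Merging all full parts into one gives

$$\rho(F)\le\sum_{S\text{ full}}c|S|+\sum_{S\text{ not full}}c(|S|-1)+e_0+e_1.$$

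Since $\sum_{S\text{ full}}q(S)=e_1+2e_2$ and $2\beta\le1$,

$$\begin{aligned}\rho(H)-\alpha\rho(F)&\ge\sum_{S\text{ full}}\big(\beta c(|S|-1)-\alpha c\big)+\beta e_1+e_2\\&\ge\sum_{S\text{ full}}\big(\beta(|S|-1+q(S))-\alpha c\big).\end{aligned}$$

Each term of the last sum is at least $\beta k-\alpha c=0$. ∎

## References

[1] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, A.A. Voudouris, Peeking behind the ordinal curtain: improving distortion via cardinal queries, Artificial Intelligence 296 (2021); arXiv:1907.08165.

[2] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, A.A. Voudouris, A few queries go a long way: information-distortion tradeoffs in matching, J. Artificial Intelligence Res. 74 (2022); arXiv:2009.06543.

[3] G. Amanatidis, A. Filos-Ratsikas, A.A. Voudouris, Optimal query-distortion tradeoffs for matching and voting, arXiv:2612.16854, 2026.

[4] A. Bagchi, A. Bhargava, T. Suel, Approximate maximum weight branchings, Inform. Process. Lett. 99 (2006) 54–58.

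[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[6] J. Edmonds, Edge-disjoint branchings, in: Combinatorial Algorithms, Algorithmics Press, 1973, pp. 91–96.

[7] A. Frank, Covering branchings, Acta Sci. Math. (Szeged) 41 (1979) 77–81.

[8] H.N. Gabow, Scaling algorithms for network problems, J. Comput. System Sci. 31 (1985) 148–168.

[9] T. Maehara, Y. Yamaguchi, Stochastic packing integer programs with few queries, arXiv:1707.04020, 2017.

[10] C.St.J.A. Nash-Williams, An application of matroids to graph theory, in: Theory of Graphs (Rome, 1966), Dunod, 1967, pp. 263–265.

[11] Z. Ouyang, N. Memon, T. Suel, D. Trendafilov, Cluster-based delta compression of a collection of files, in: Proc. 3rd International Conference on Web Information Systems Engineering, 2002.

[12] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

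[13] Z. Zhou, Minimum-cost $k$-arborescence packing in $\tilde O(km+k^4n)$ time, arXiv:2611.08256, 2026.
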